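# Faster Near-Optimal Strategies for And-Or Trees, with Nearly Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

*Probabilistic and-or tree resolution (PAOTR) asks for a strategy of least expected cost for evaluating a read-once formula over independent, costly tests. Greiner, Hayward, Jankowska and Molloy solve it in time $O(d^2(r+1)^d)$, where $d$ is the number of leaf-parents and $r$ is the largest number of tests with a common parent.*

*We first remove $r$ from the base of this exponential, at an arbitrarily small loss in expected cost. For any tree with $n$ tests, and arbitrary costs and probabilities, we find a strategy within a factor $1+\varepsilon$ of optimal in time $O(K^{d-1}n\log n)$, where*

$$K=O\Big(\log(2/\varepsilon)\cdot\min\Big\{1/\varepsilon,\ \sqrt{\log(2d/\varepsilon)/\varepsilon}\Big\}\Big).$$

*For fixed $\varepsilon$ the time is $2^{O(d)}n\log n$. The algorithm rests on an extension of their Twins Theorem to siblings with unequal ratios.*

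*We then show that both algorithms are close to the best possible, already at depth three. Under the Strong Exponential Time Hypothesis, for fixed $d\ge3$ and $\eta>0$, no exact algorithm runs in time $O(r^{d-1-\eta})$. For fixed $d\ge4$, no approximation scheme runs in time $O(n^a\varepsilon^{-b})$ with $a+2b<d-2$.*

**Keywords:** and-or tree, sequential testing, approximation scheme, fine-grained complexity

## 1 Introduction

An engineer must find out whether a remote station has backup power. It does if some battery works, or if some generator and some fuel pump both work:

$$\texttt{Power}\iff \texttt{B}_1\lor\dots\lor\texttt{B}_r\lor\big((\texttt{G}_1\lor\dots\lor\texttt{G}_r)\land(\texttt{F}_1\lor\dots\lor\texttt{F}_r)\big).$$

Each inspection has a known cost and a known chance of success. She may choose each one after seeing the earlier results, and she wants to spend as little as possible on average.

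Greiner, Hayward, Jankowska and Molloy [GHJM06] proved that she can fix in advance the order of inspections within each kind of component. It remains to interleave the three lists, which their algorithm DynProg does with a table of about $r^3$ entries. For a tree with $d$ such lists, the table has about $r^d$ entries.

This paper asks whether that much work is needed. We show that nearly all of it is needed for an exact answer. If she will accept a strategy one percent worse than optimal, however, then for any fixed $d$ the work drops to a constant multiple of the time needed to sort the lists.

### 1.1 Overview

§2 gives definitions and the results we use from [GHJM06]. In §3 we describe each list of sibling tests by a convex curve. The Near-Twins Theorem (Theorem 5) shows that the optimal cost changes little when these curves are displaced slightly, either vertically or horizontally.

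§4 presents the algorithm BatchProg and our main result, Theorem 10. The algorithm groups siblings into batches, using about $\varepsilon^{-1/2}$ batches for each doubling of cumulative cost. It then restricts the strategy so that, on average over the lists, only $O(\log(2/\varepsilon))$ doublings matter at a time.

§5 gives the lower bounds (Theorem 14), using trees shaped like the example above. §6 explains two features of Theorem 5 by counterexamples. The longer proofs are in the appendix.

### 1.2 Related Work

PAOTR is also studied as sequential testing of series-parallel systems, and as stochastic Boolean function evaluation for read-once formulae; see the survey [Ünl25]. Table 1 places our results among the earlier ones.

**Table 1: Results for and-or trees with $n$ independent tests.**

| Trees | Guarantee | Time | Source |
|---|---|---|---|
| depth at most 2 | optimal | $O(n\log n)$ | [BÜ00, GHJM06] |
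| any | optimal | $O(d^2(r+1)^d)$ | [GHJM06] |
| any | factor $n$ | $O(n\log n)$ | [KKM05] |
| any | factor $O(d^2\log d)$ | polynomial | [GGN21] |
| any | factor $1+\varepsilon$ | $O(K^{d-1}n\log n)$ | **Theorem 10** |
| depth 3, $d\ge3$ | optimal | not $O(r^{d-1-\eta})$, under SETH | **Theorem 14** |
| depth 3, $d\ge4$ | factor $1+\varepsilon$ | not $O(n^a\varepsilon^{-b})$ for $a+2b<d-2$, under SETH | **Theorem 14** |

The closest work is [GHJM06]. To our knowledge, its bound has remained the best in terms of $d$ and $r$, even when a factor $1+\varepsilon$ is allowed. Allen et al. [AHKÜ17] carried the method over to monotone DNF formulae with few terms. The bound of Ghuge, Gupta and Nagarajan [GGN21] concerns functions of $d$ halfspaces, and applies here because each list of siblings computes a halfspace on its own variables.

Hellerstein, Plank and Schewior [HPS26] describe the complexity of PAOTR as open. Zong, Lehtonen and Rintanen [ZLR26] give a branch-and-bound algorithm and a #P-hardness result for general formulae. The non-adaptive version of PAOTR has an 8-approximation [HHL20], but non-adaptive strategies can be far worse than adaptive ones [HKLW22].

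Several of our tools have precedents.

- Grouping actions into blocks is standard in stochastic approximation schemes [BGK11, SS20].
- The rate $\varepsilon^{-1/2}$ for approximating a convex curve by a polygon is classical; see [Rot92].
- Our forced moves follow the cost-weighted round robin of [AHKÜ17].
- The lower bounds start from Williams's reduction of satisfiability to orthogonal vectors [Wil05], as do the bounds for aligning $k$ sequences in [ABV15].
- Forcing integers to agree through their sum and sum of squares goes back to Behrend [Beh46]; see also [ALW14].
- Tuning costs so that a gain peaks at a target product of probabilities is a known hardness device, used for example in [DKLP26].

## 2 Definitions

An *and-or tree* $T$ has internal nodes labeled "and" or "or", and $n$ leaves labeled by distinct independent tests. A test $x$ has cost $c(x)>0$ and is true with a probability strictly between 0 and 1. A *strategy* $\xi$ is a decision tree that returns the value of $T$ on every assignment. Its expected cost is $C[\xi]$, and $\mathrm{OPT}(T)=\min_\xi C[\xi]$.

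A *leaf-parent* is a node with at least one leaf child, and its leaf children form a *sibling class*. There are $d$ classes and the largest has $r$ tests, so $r\le n\le dr$. The *depth* is the largest number of internal nodes on a root-to-leaf path. Internal nodes of the input have at least two children, so there are at most $2d$ of them.

**Definition 1** *A test **fires** if it is true and its parent is an or-node, or if it is false and its parent is an and-node. Otherwise it **misses**. A test $x$ that fires with probability $p(x)$ has **price** $\rho(x)=c(x)/p(x)$.*

*List each class in nondecreasing order of price, fixing ties arbitrarily. A strategy is **ordered** if it always performs an initial segment of each list, in order, and performs no further test of a class once one has fired.* □

The price is the reciprocal of the R-ratio of [GHJM06]. The value of $T$ depends on a class only through whether some test in it fires.

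**Definition 2** *For a class listed as $x_1,\dots,x_m$ and for $0\le h\le m$, put*

$$q_h=\prod_{j\le h}(1-p(x_j)),\qquad E_h=\sum_{j\le h}q_{j-1}c(x_j),\qquad B_h=\sum_{j\le h}c(x_j).$$

*We call $q_h$ the **level** and $B_h$ the **height** of position $h$, and write $\rho_h=\rho(x_h)$. The **cost curve** $E(q)$ interpolates the points $(q_h,E_h)$ linearly on $[q_m,1]$, and is zero for $q\ge1$.*

*To perform the **batch** $(a,b]$ is to perform $x_{a+1},\dots,x_b$ in order, stopping if one fires. The **meta-test** of this batch has firing probability $1-q_b/q_a$ and cost $(E_b-E_a)/q_a$.* □

Since $E_h-E_{h-1}=\rho_h(q_{h-1}-q_h)$, the cost curve is convex and nonincreasing. For the same reason, the price of a meta-test is a weighted average of the prices in its batch.

**Theorem 3** [GHJM06, Theorem 20 and Observations 23 and 26]

1. *Every and-or tree has an optimal strategy that is ordered.*
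2. *Replacing a batch of tests of equal price by its meta-test leaves $\mathrm{OPT}$ unchanged.* □

Part 2 is stated there for the batch of all siblings of a given price. It follows for smaller batches, because the trees before and after the replacement have the same full merge. Read backwards, it lets us split a test into two of the same price at any intermediate level.

Both parts also hold for trees that do not alternate or that have single-child nodes. Collapsing such a tree keeps every class of two or more tests together under a node of the same type.

### 2.1 Other Notation

Throughout, $0<\varepsilon\le1$. An algorithm *estimates* within $1+\varepsilon$ if it returns a number in $[\mathrm{OPT},(1+\varepsilon)\mathrm{OPT}]$. It *executes* within $1+\varepsilon$ if it carries out a strategy of expected cost at most $(1+\varepsilon)\mathrm{OPT}$. The time to execute includes preprocessing and one complete run, on the worst outcomes.

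Algorithms are deterministic. Our upper bound, like that for DynProg, counts arithmetic operations and comparisons. Our lower bounds are for the word RAM, and use only inputs whose numbers have $O(\log n)$ bits.

## 3 The Near-Twins Theorem

Theorem 3(2) merges siblings only when their prices are equal. We need to bound the loss from merging other siblings.

**Definition 4** *Two trees are **similar** if they have the same labeled tree of internal nodes and the same leaf-parents, and corresponding classes have the same final level.* □

Corresponding classes may contain different numbers of tests.

**Theorem 5 (The Near-Twins Theorem)** *Let $T$ and $T'$ be similar, with cost curves $E_i$ and $E'_i$ and final levels $q_i^*$, for $1\le i\le d$. Let $\alpha>0$ and $\gamma\ge0$. Suppose that for every $i$,*

$$E'_i\big((1+\gamma)q\big)\le\alpha E_i(q)\quad\text{for all }q\in[q_i^*,1],\qquad\text{and}\qquad E'_i(q_i^*)\le\alpha E_i(q_i^*).$$

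*Then $\mathrm{OPT}(T')\le\alpha(1+\gamma)^d\,\mathrm{OPT}(T)$.* □

The loss does not depend on the number of tests or on the sizes of the costs. Theorem 3(2) is the case $\alpha=1$, $\gamma=0$, applied in both directions.

The proof, in Appendix A, runs a strategy for $T$ on $T'$ while lagging by a factor $1+\gamma$ in level. The lag must be made up when a class runs out, and we do this with an occasional random restart.

## 4 The Approximation Algorithm BatchProg

In this section, $\delta=\varepsilon/6$ and $\gamma=\delta/d$.

### 4.1 Forming Batches

**Definition 6** *A batch $(a,b]$ is **safe** if at least one of the following holds:*

$$q_a\le(1+\gamma)q_b, \tag{H}$$

$$(E_b-E_a)(1-\rho_{a+1}/\rho_b)\le\delta E_a. \tag{V}$$

□

A single test satisfies (V). An unsafe batch remains unsafe when $b$ increases. So one scan cuts each class into batches, each being the longest safe batch that starts where the previous one ended. Let $T'$ be the tree obtained by replacing these batches with their meta-tests, listed in the inherited order.

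**Observation 7** $\mathrm{OPT}(T')\le e^{2\delta}\,\mathrm{OPT}(T)$.

**Proof:** The trees are similar, and each curve $E'$ consists of chords of the corresponding curve $E$. In particular the two curves agree at the final level. Let $q\in[q_b,q_a]$, where $(a,b]$ is one of the batches.

If (H) holds, then $(1+\gamma)q\ge q_a$, so $E'((1+\gamma)q)\le E_a\le E(q)$.

If (V) holds, let $\bar\rho=(E_b-E_a)/(q_a-q_b)$, which lies in $[\rho_{a+1},\rho_b]$. Then

$$E'(q)-E(q)\le(\bar\rho-\rho_{a+1})(q_a-q)\le(E_b-E_a)(1-\rho_{a+1}/\bar\rho)\le\delta E_a\le\delta E(q).$$

Hence $E'((1+\gamma)q)\le E'(q)\le(1+\delta)E(q)$.

Theorem 5 now gives the factor $(1+\delta)(1+\delta/d)^d\le e^{2\delta}$. □

A class may still have many batches, but few of them end at comparable heights.

**Lemma 8** *For every class and every $x>0$, the number of batches that end at a height in $[x,2x)$ is at most*

$$J=6+2\min\Big\{1/\delta,\ \sqrt{\ln(2d/\delta^2)/\delta}\Big\}.$$

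□

### 4.2 Forcing Cheap Batches

Let $H_i(j)$ be the height in $T$ at which the $j$-th batch of class $i$ ends, with $H_i(0)=H_i(-1)=0$. A *state* records one of the following for each class $i$:

- the class has *fired*;
- it is *exhausted*, meaning that all its batches have missed;
- it is *live*, meaning that its first $m_i$ batches have missed and at least one remains.

A state is *terminal* if it determines the value of $T$. Any other state has a live class, and for such a state we put

$$P=\sum_{i\text{ live}}H_i(m_i),\qquad \theta=\min_{i\text{ live}}H_i(m_i+1).$$

At least $P$ has been paid on reaching the state.

The state is *forced* if $d\theta\le\delta P$. The only *permitted* move is then the next batch of the lowest-numbered class attaining $\theta$. Otherwise the state is *free*, and the next batch of any live class is permitted.

**Observation 9** *Some strategy for $T$ makes only permitted moves and has expected cost at most $\mathrm{OPT}(T')/(1-\delta)$.*

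**Proof:** Take an optimal ordered strategy for $T'$, and run it on $T$ by performing batches in place of meta-tests. Call the result $\xi'$. Whether a batch is started is independent of the outcomes inside it, so $C[\xi']=\mathrm{OPT}(T')$.

Define $\xi''$ as follows. At a terminal state, stop. At a forced state, make the forced move. At a free state, advance $\xi'$ using the outcomes already known until it requests a new batch, and perform that batch. Such a request occurs because the state is not terminal. It is for the next batch of a live class, because $\xi'$ is ordered.

Fix an assignment, and let $X'$ and $X''$ be the amounts paid by the two strategies. The free moves of $\xi''$ cost at most $X'$ in total. The forced moves in one class cost at most the height at which the last of them ends. When that move was made, this height was $\theta\le\delta P/d\le\delta X''/d$. Summing over classes gives $X''\le X'+\delta X''$. Now take expectations. □

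### 4.3 The Algorithm

BatchProg, shown in Figure 1, finds the best strategy that makes only permitted moves. It visits only the states that such moves can reach.

```
BatchProg( and-or tree T, accuracy ε )
    Sort each class by price and cut it into longest safe batches
    Return Value( initial state ) and the stored moves

Value( state s )
    If s is terminal, return 0
    If s is in the dictionary, return its stored value
    For each permitted batch y at s
        (c, p) := cost and firing probability of the meta-test of y
        v(y)   := c + p × Value( s after y fires )
                    + (1 − p) × Value( s after y misses )
    Store at s a batch y minimizing v(y), and the value v(y)
    Return that value
```

**Figure 1:** The algorithm BatchProg.

**Theorem 10** *For every and-or tree $T$, BatchProg finds a strategy of expected cost at most $(1+\varepsilon)\mathrm{OPT}(T)$, and computes that cost. It takes time $O(K^{d-1}n\log n)$, where*

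$$K=O\Big(\log(2/\varepsilon)\cdot\min\Big\{1/\varepsilon,\ \sqrt{\log(2d/\varepsilon)/\varepsilon}\Big\}\Big).$$

*The implied constants are absolute.* □

**Corollary 11** *For fixed $\varepsilon$, BatchProg takes time $2^{O(d)}n\log n$. It is therefore a polynomial-time approximation scheme for trees with $O(\log n)$ internal nodes. For fixed $d$, it takes time $O\big(\varepsilon^{-(d-1)/2}\log^{3(d-1)/2}(2/\varepsilon)\cdot n\log n\big)$.* □

By comparison, DynProg takes time $n^{\Theta(\log n)}$ on trees with $\Theta(\log n)$ classes of equal size.

## 5 Lower Bounds

We now show that a tree of depth three can encode the problem of meeting a sequence of targets with sums of nondecreasing terms.

### 5.1 Chains of Sums

**Definition 12** *Let $k\ge2$. Let $S_1,\dots,S_k\subseteq\{0,\dots,M\}$ each contain $0$ and some other element, and let $0\le\tau_1<\dots<\tau_t\le M$ be integer **targets**. A **chain** chooses elements $s_{j,1}\le\dots\le s_{j,t}$ of $S_j$ for each $j$. Its **score** is*

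$$\sum_{\ell=1}^t\psi\Big(\frac{s_{1,\ell}+\dots+s_{k,\ell}-\tau_\ell}{M}\Big),\qquad\text{where }\psi(x)=(1+x)e^{-x}.$$

*Let $\Psi$ be the largest score of a chain.* □

The function $\psi$ has its unique maximum at $\psi(0)=1$. From these data we build the tree

$$T^\circ=z_1\lor\dots\lor z_t\lor(A_1\land\dots\land A_k),$$

where each $A_j$ is an or-node of tests. It has depth three and $d=k+1$ leaf-parents.

To define $A_j$, list $S_j$ as $0=s_0<\dots<s_R$ and put $W_h=k+s_h/M$. The node has tests $x_1,\dots,x_R$ with

$$p(x_h)=1-e^{-(W_h-W_{h-1})},\qquad c(x_h)=W_{h-1}-(1-p(x_h))W_h,$$

and one further test with cost $W_R$ and firing probability 1.

For the root tests, put $Z=\sum_\ell e^{\tau_\ell/M}$ and $\pi_\ell=e^{\tau_\ell/M}/Z$, and set

$$p(z_\ell)=\frac{\pi_\ell}{\pi_\ell+\dots+\pi_t},\qquad \rho(z_\ell)=k^2-1+\frac{\tau_\ell}{M}.$$

The last test of every class is *sure*, meaning that it fires with probability 1. As in the constructions of [GHJM06], a strategy must still perform a sure test before using its value. We remove these extreme probabilities when we round the instance.

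**Theorem 13** $\mathrm{OPT}(T^\circ)=k^2-\Psi/Z$. □

### 5.2 The Exponents of DynProg and BatchProg

We use two standard hypotheses about formulae with $\nu$ variables [IP01]. The Exponential Time Hypothesis (ETH) says that for some $\eta>0$, 3-SAT cannot be solved in time $O(2^{\eta\nu})$. The Strong Exponential Time Hypothesis (SETH) says that for every $\eta>0$ there is a $w$ such that $w$-SAT cannot be solved in time $O(2^{(1-\eta)\nu})$.

**Theorem 14** *The following hold for trees of depth three with $d$ leaf-parents.*

1. *Assume SETH, and fix $d\ge3$ and $\eta>0$. No algorithm estimates or executes within $1+n^{-4}$ in time $O(r^{d-1-\eta})$. In particular, no exact algorithm has this running time.*
2. *Assume SETH, and fix $d\ge4$ and $a,b\ge0$ with $a+2b<d-2$. No algorithm, given $\varepsilon$, estimates or executes within $1+\varepsilon$ in time $O(n^a\varepsilon^{-b})$.*
3. *Even for unit-cost trees, computing $\mathrm{OPT}$ is W[2]-hard with parameter $d$. Under ETH, no algorithm estimates within $1+\varepsilon$ on these trees in time $f(d)(n/\varepsilon)^{o(d)}$, for any function $f$.* □

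Under SETH, then, the best exponent of $r$ for exact PAOTR lies between $d-1$ and $d$. For schemes whose time is nearly linear in $n$, the best exponent of $1/\varepsilon$ lies between $(d-3)/2$ and $(d-1)/2$.

## 6 Examples and Counterexamples

### 6.1 The Final Levels Must Agree

Could Theorem 5 allow the final levels to differ slightly? Consider $(x_1\lor x_2)\land y$, where $x_1$ and $x_2$ have unit cost and $y$ has cost $\zeta^{-2}$.

If each $x_i$ fires with probability $\zeta^2$, then performing $y$ last costs at most 4 on average. If each fires with probability $\zeta$, every strategy costs at least $1/\zeta$, because $y$ must be performed whenever $x_1$ is true. Yet the second cost curve lies below the first, and the ratio of their final levels tends to 1 as $\zeta\to0$.

### 6.2 Vertical Error Alone Is Not Enough

Could we obtain Lemma 8 using only $\gamma=0$? Take a long class of unit-cost tests with $p(x_h)=4^{-h}$. Then $q_h\ge2/3$ and $E_h\le h$, and $q_h-q_{h+1}\le(q_{h-1}-q_h)/4$.

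By convexity, any chord that skips position $h$ exceeds the curve at $q_h$ by at least

$$\tfrac45(q_{h-1}+q_h)-q_{h-1}\ge\tfrac13.$$

So with $\alpha=1+\varepsilon$ and $\gamma=0$, no position $h<1/(3\varepsilon)$ can be skipped. This leaves $\Omega(1/\varepsilon)$ batches within one doubling of height. The square root in Lemma 8 therefore depends on allowing horizontal error.

## 7 Conclusions

**Future Work:** We have not lowered the exponent of the exact algorithm, and we do not know whether $r^{d-1+o(1)}$ is attainable. A gap of one also remains in the exponent of $1/\varepsilon$. For unit costs we determine the exponent only up to a constant factor.

**Contributions:** We extended the Twins Theorem to siblings of unequal price. This let us replace the running time $O(d^2(r+1)^d)$ by $O(K^{d-1}n\log n)$, where $K$ does not depend on the number of tests, at the loss of a factor $1+\varepsilon$. Under ETH, no exact algorithm has a running time of this form. Under SETH, both the exact exponent $d$ and the square-root dependence of $K$ on $1/\varepsilon$ are essentially optimal.

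## References

[ABV15] A. Abboud, A. Backurs, and V. Vassilevska Williams. Tight hardness results for LCS and other sequence similarity measures. In *Proc. FOCS*, 2015.

[AHKÜ17] S. R. Allen, L. Hellerstein, D. Kletenik, and T. Ünlüyurt. Evaluation of monotone DNF formulas. *Algorithmica*, 77, 2017. See also arXiv:1310.3673.

[ALW14] A. Abboud, K. Lewi, and R. Williams. Losing weight by gaining edges. In *Proc. ESA*, 2014.

[Beh46] F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proc. National Academy of Sciences*, 32:331–332, 1946.

[BGK11] A. Bhalgat, A. Goel, and S. Khanna. Improved approximation results for stochastic knapsack problems. In *Proc. SODA*, 2011.

[BÜ00] E. Boros and T. Ünlüyurt. Sequential testing of series-parallel systems of small depth. In *Computing Tools for Modeling, Optimization and Simulation*, 2000.

[DF99] R. G. Downey and M. R. Fellows. *Parameterized Complexity*. Springer, 1999.

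[DKLP26] S. Dughmi, Y. H. Kalayci, V. Livanos, and A. Prasad. Batched Pandora's box. arXiv:2609.04059, 2026.

[GGN21] R. Ghuge, A. Gupta, and V. Nagarajan. Non-adaptive stochastic score classification and explainable halfspace evaluation. arXiv:2111.05687, 2021.

[GHJM06] R. Greiner, R. Hayward, M. Jankowska, and M. Molloy. Finding optimal satisficing strategies for and-or trees. *Artificial Intelligence*, 170:19–58, 2006. Statement numbers refer to the manuscript of September 9, 2005.

[HHL20] F. Happach, L. Hellerstein, and T. Lidbetter. A general framework for approximating min sum ordering problems. arXiv:2004.05954, 2020.

[HKLW22] L. Hellerstein, D. Kletenik, N. Liu, and R. T. Witter. Adaptivity gaps for the stochastic Boolean function evaluation problem. arXiv:2208.03810, 2022.

[HPS26] L. Hellerstein, B. M. Plank, and K. Schewior. Approximating matroid basis testing for partition matroids using budget-in-expectation. arXiv:2601.06723, 2026.

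[IP01] R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *J. Computer and System Sciences*, 62:367–375, 2001.

[KKM05] H. Kaplan, E. Kushilevitz, and Y. Mansour. Learning with attribute costs. In *Proc. STOC*, 2005.

[Rot92] G. Rote. The convergence rate of the sandwich algorithm for approximating convex functions. *Computing*, 48:337–361, 1992.

[SS20] D. Segev and S. Singla. Efficient approximation schemes for stochastic probing and selection-stopping problems. arXiv:2007.13121, 2020.

[Ünl25] T. Ünlüyurt. Sequential testing problem: A follow-up review. arXiv:2511.15742, 2025.

[Wil05] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science*, 348:357–365, 2005.

[ZLR26] X. Zong, T. Lehtonen, and J. Rintanen. Cost-optimal decision diagrams for stochastic Boolean function evaluation. arXiv:2606.24672, 2026.

## A Proofs of the Upper Bounds

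**Proof of Theorem 5:** By multiplying every cost in $T$ by $\alpha$, we may assume $\alpha=1$. We change the classes one at a time. It then suffices to prove $\mathrm{OPT}(T')\le(1+\gamma)\mathrm{OPT}(T)$ when the trees differ in just one class, called $L$ in $T$ and $L'$ in $T'$.

*Matching the levels.* Let $L$ have tests $x_1,\dots,x_m$ and levels $q_0,\dots,q_m$. Put

$$q'_h=\min\{1,(1+\gamma)q_h\}\quad(0\le h<m),\qquad q'_m=q_m.$$

By Theorem 3(2), we may split tests of $L'$ until every $q'_h$ is one of its levels. This changes neither its curve nor $\mathrm{OPT}(T')$. Now $L'$ consists of $m$ consecutive blocks, where block $h$ runs from level $q'_{h-1}$ to level $q'_h$. An empty block costs nothing and always misses.

Let $w_h=q_{h-1}-q_h$ and $w'_h=q'_{h-1}-q'_h$. These are the probabilities that the first firing is at $x_h$ and in block $h$, respectively. We have

$$w'_h\le(1+\gamma)w_h\quad(h<m),\qquad 0<w'_m\le(1+\gamma)w_m+\gamma q_m.$$

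So the excess $v=\max\{0,\,w'_m-(1+\gamma)w_m\}$ is at most $\gamma q_m$.

Both the $w_h$ and the $w'_h$ sum to $1-q_m$. Hence

$$\sum_{h<m}\big((1+\gamma)w_h-w'_h\big)=\gamma(1-q_m)+w'_m-(1+\gamma)w_m.$$

The terms on the left are nonnegative, so their sum is at least $v$. We can therefore choose $v_1,\dots,v_{m-1}\ge0$ with sum $v$ and with $w'_h+v_h\le(1+\gamma)w_h$.

*The strategy.* Let $\xi$ be an optimal ordered strategy for $T$. Independently of all tests, draw a label $Y$ that equals $h<m$ with probability $v_h/w'_m$, and equals $m$ otherwise.

The strategy $\xi'$ follows $\xi$, performing block $h$ in place of $x_h$. There is one exception. If block $m$ is performed and fires, and $Y<m$, then $\xi'$ restarts $\xi$ from its root. In this second run it performs no test of $L'$. Instead it tells $\xi$ that $x_1,\dots,x_{Y-1}$ miss and that $x_Y$ fires.

In the run that produces the answer, the reports about $L$ extend to an assignment in which $L$ contains a firing test exactly when $L'$ does. Thus $\xi'$ is correct for every value of $Y$.

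*Cost inside the class.* Fix the outcomes outside the class. Let $\ell$ be the number of tests of $L$ that $\xi$ performs when all of them miss. Then $\xi$ performs $x_h$ exactly when $h\le\ell$ and all earlier tests of $L$ miss. Its expected cost inside $L$ is therefore $E(q_\ell)$. In the same way, the expected cost of $\xi'$ inside $L'$ is $E'(q'_\ell)$. The hypotheses give $E'(q'_\ell)\le E(q_\ell)$, both for $\ell<m$ and for $\ell=m$.

*Cost outside the class.* Let $F_h$ be the expected cost of $\xi$ outside $L$, given an assignment whose first firing test in $L$ is $x_h$. Let $F_\infty$ be the same quantity when no test of $L$ fires. The expected cost of $\xi$ outside $L$ is

$$F=\sum_{h\le m}w_hF_h+q_mF_\infty.$$

Consider the event that the assignment has its first firing in block $m$ and that $Y=h<m$. It has probability $v_h$. On this event, the first run of $\xi'$ is an initial part, possibly all, of the run in which nothing in the class fires. So the conditional expected cost outside $L'$ is at most $F_\infty+F_h$.

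In every other case there is no restart. The expected cost of $\xi'$ outside $L'$ is thus at most

$$\sum_{h<m}(w'_h+v_h)F_h+(w'_m-v)F_m+(q_m+v)F_\infty\le(1+\gamma)F.$$

Adding the two parts gives $C[\xi']\le(1+\gamma)C[\xi]$. Some fixed value of $Y$ does at least as well as the average. □

**Proof of Lemma 8:** Let $a_0<\dots<a_\ell$ be the batch ends with heights in $[x,2x)$, and let $s=\lfloor\ell/2\rfloor$. Each of the $s$ disjoint intervals $(a_{2j-2},a_{2j}]$ properly extends a longest safe batch, so it violates both (H) and (V).

For one such interval $(a,b]$, put

$$\beta=(B_b-B_a)/x,\qquad\lambda=1-\rho_{a+1}/\rho_b.$$

The values $\beta$ sum to less than 1. Also $\lambda\le1$ and $\lambda\le\ln(\rho_b/\rho_{a+1})$.

Since $E_a\ge q_aB_a\ge q_ax$, the failure of (V) gives $(E_b-E_a)\lambda>\delta q_ax$. We also have $E_b-E_a\le q_a(B_b-B_a)$ and $E_b-E_a\le q_a\rho_b$. Hence

$$\beta\lambda>\delta\qquad\text{and}\qquad\rho_b>\delta x. \tag{1}$$

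In particular $\beta>\delta$, so $s\le1/\delta$.

The failure of (H) gives

$$\frac\gamma2\le\frac{\gamma}{1+\gamma}<1-\frac{q_b}{q_a}\le\sum_{a<h\le b}p(x_h)\le\frac{B_b-B_a}{\rho_{a+1}}<\frac{x}{\rho_{a+1}},$$

and so

$$\rho_{a+1}<2x/\gamma. \tag{2}$$

Suppose $s>2$. Apply (1) to the first interval and (2) to the last. All prices in the $s-2$ intervals between them then lie in $(\delta x,2x/\gamma)$. Since prices are nondecreasing, the values $\lambda$ of those intervals sum to at most $\ln(2/(\gamma\delta))=\ln(2d/\delta^2)$. Summing over those intervals and using the Cauchy–Schwarz inequality,

$$(s-2)\sqrt\delta\le\sum\sqrt{\beta\lambda}\le\sqrt{\ln(2d/\delta^2)}.$$

The two bounds on $s$ give $\ell+1\le2s+2\le J$. □

**Proof of Theorem 10:**

*Expected cost.* The permitted moves, their expected costs and their outcome probabilities depend only on the state. By backward induction, BatchProg finds a cheapest strategy among those making only permitted moves. By Observations 7 and 9, its expected cost exceeds $\mathrm{OPT}(T)$ by a factor of at most

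$$\frac{e^{2\delta}}{1-\delta}\le\frac1{1-3\delta}\le1+\varepsilon.$$

*An invariant.* We claim that every reachable nonterminal state satisfies

$$\sum_{i\text{ live}}H_i(m_i-1)\le2d\theta/\delta. \tag{3}$$

Take a sequence of permitted moves leading to the state. Along it $\theta$ never decreases, because heights increase and no class becomes live again. The initial state is free. Mark with a superscript 0 the last free state in the sequence, which may be the current one. Then $P^0<d\theta^0/\delta\le d\theta/\delta$.

Of the moves made from that state onward, only the first can be free. If a currently live class $i$ has been advanced by one of the forced moves, then its last move was forced, and so $H_i(m_i)\le\theta$. Every other live class has $m_i-1\le m_i^0$. The left side of (3) is therefore at most $P^0+d\theta$, which proves the claim.

*Counting states.* For $d=1$ there are at most $n$ nonterminal states, so let $d\ge2$. There are at most $n$ choices for a batch attaining $\theta$. This choice fixes $\theta$ and the status of that batch's class.

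For each of the other $d-1$ classes, define an integer $u_i\ge0$. If the class is live, $u_i$ is least such that $H_i(m_i-1)<2^{u_i}\theta$. Otherwise $u_i=0$. A live class has $2^{u_i}\le1+2H_i(m_i-1)/\theta$, so (3) gives

$$\sum_i2^{u_i}\le d-1+4d/\delta\le9(d-1)/\delta.$$

By convexity, $\sum_iu_i\le U=\lfloor(d-1)\log_2(9/\delta)\rfloor$. The number of possible vectors $(u_i)$ is thus at most

$$\binom{U+d-1}{d-1}\le\big(e\log_2(18/\delta)\big)^{d-1}.$$

Fix such a vector. If $u_i\ge1$, then $H_i(m_i-1)\in[2^{u_i-1}\theta,2^{u_i}\theta)$, and Lemma 8 leaves at most $J$ choices for $m_i$. If $u_i=0$, the class has fired, is exhausted, or is live with $H_i(m_i-1)<\theta\le H_i(m_i+1)$. This leaves at most $4\le J$ choices. Hence the number of reachable nonterminal states is at most

$$n\big(eJ\log_2(18/\delta)\big)^{d-1}.$$

*Time.* Sorting and batching take time $O(n\log n)$. A state has at most $2d$ successors. We can test whether a state is terminal in time $O(d)$, by one pass over the internal nodes.

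Keep the dictionary as a balanced search tree. It has at most $(n+2)^d$ keys, each of $d$ entries, so one access takes time $O(d^2\log n)$. The work per state is thus $O(d^3\log n)$. Since $d^3\le8^{d-1}$, the theorem holds with $K=8eJ\log_2(18/\delta)$. □

## B Proofs of the Lower Bounds

**Proof of Theorem 13:**

*The order of the tests.* In $A_j$, writing $\Delta=W_h-W_{h-1}$, we have

$$\rho(x_h)=W_{h-1}-\frac{\Delta}{e^\Delta-1}.$$

As $1-\Delta<\Delta/(e^\Delta-1)<1$, this price lies strictly between $W_{h-1}-1$ and $W_h-1$. The sure test has price $W_R$. So the prices in $A_j$ are positive, increasing, and at most $k+1$. The prices of $z_1,\dots,z_t$ also increase.

Theorem 3(1) remains true with sure tests. To see this, give them probability $1-\zeta$ while keeping their prices, and let $\zeta\to0$. There are finitely many strategies that repeat no test, and their costs are continuous in $\zeta$. So we need only consider ordered strategies $\xi$ that stop once the value is known.

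*A potential.* Say that an unfired $A_j$ *stands at* $s_h$ when its first $h$ tests have missed. These $h$ misses have probability $e^{-s_h/M}$.

Let $\Phi=0$ if a root test has fired. Otherwise let $\Phi$ be the sum of $k+s/M$ over the unfired $A_j$, where $s$ is the element at which $A_j$ stands. Initially $\Phi=k^2$. With probability 1 the tree is true, so the run ends with a root test fired or with every $A_j$ fired. In either case $\Phi=0$ at the end.

By construction, a test in $A_j$ lowers $\Phi$ in expectation by exactly its cost. The test $z_\ell$ lowers $\Phi$ in expectation by $p(z_\ell)\Phi$, and costs $p(z_\ell)\rho(z_\ell)$. Therefore

$$C[\xi]=k^2-\mathbb E\Big[\sum_{z_\ell\text{ performed}}p(z_\ell)\big(\Phi-\rho(z_\ell)\big)\Big], \tag{4}$$

where $\Phi$ is taken just before $z_\ell$ is performed.

*Evaluating the sum.* Once some $A_j$ has fired,

$$\Phi\le(k-1)(k+1)\le\rho(z_\ell),$$

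so later root tests contribute at most 0 to the expectation.

All other contributions come from the path on which every test misses, followed as far as its first sure test. Suppose $z_\ell$ is on this path, with each $A_j$ standing at $s_{j,\ell}$, and put $\sigma_\ell=\sum_js_{j,\ell}$. This node is reached with probability $e^{-\sigma_\ell/M}(\pi_\ell+\dots+\pi_t)$, and there $\Phi=k^2+\sigma_\ell/M$. Its contribution is

$$\pi_\ell\,e^{-\sigma_\ell/M}\Big(1+\frac{\sigma_\ell-\tau_\ell}M\Big)=\frac1Z\,\psi\Big(\frac{\sigma_\ell-\tau_\ell}M\Big).$$

The elements $s_{j,\ell}$ form an initial part of a chain. Completing the chain cannot lower its score, since every argument of $\psi$ is at least $-1$, and $\psi\ge0$ there. Thus $C[\xi]\ge k^2-\Psi/Z$.

Conversely, take a chain of score $\Psi$. For $\ell=1,\dots,t$, advance each $A_j$ to $s_{j,\ell}$ and then perform $z_\ell$. If a root test fires, stop. If some $A_j$ fires, finish the other $A_j$ in order without using root tests. Complete the branches of probability zero in any correct way. By (4), this strategy costs exactly $k^2-\Psi/Z$. □

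For the next lemma, call a tuple of 0/1 vectors *orthogonal* if in every coordinate at least one of the vectors is 0. Put $\kappa=1-\psi(1/M)$. From $1-\psi(x)=\int_0^xye^{-y}\,dy$ we obtain

$$\kappa\ge\frac1{2eM^2},\qquad\text{and}\qquad\psi(i/M)\le1-\kappa\ \text{ for every integer }i\ne0. \tag{5}$$

**Lemma 15** *Let $k\ge2$, $D\ge1$ and $1\le G\le N$. Suppose we are given $k$ lists of vectors in $\{0,1\}^D$, the first $k-1$ of length $N$ and the last of length $G$. In $O(k^2ND)$ arithmetic operations we can build a chain instance with*

$$\sum_j|S_j|=\Theta(k^2ND),\qquad t=G(D+1),\qquad M=3kN(kD^2+1)^4,$$

*and with the following property. If some tuple with one vector from each list is orthogonal, then $\Psi\ge t-(G-1)\kappa$. Otherwise $\Psi\le t-G\kappa$.*

**Proof:** Put $Q=kD^2+1$. For $0\le b<3kN$, $0\le h\le D$ and $\mu,y\in\{0,1\}$, define

$$\langle b,\mu,h,y\rangle=bQ^4+\mu Q^3+hQ^2+h^2Q+y.$$

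These numbers are less than $M$ and are ordered lexicographically by $(b,\mu,h,y)$. Adding $k$ of them causes no carry from the four low digits.

Number the vectors in each list from 0. For $j<k$, let $u_j(b)$ be vector number $b\bmod N$ of list $j$. Let $u_k(b)$ be vector number $\lfloor b/k\rfloor\bmod G$ of list $k$. For all $b,\mu,h$, the set $S_j$ contains the following elements.

- If $(j,\mu)\ne(1,1)$, it contains $\langle b,\mu,h,0\rangle$. It also contains $\langle b,\mu,h,1\rangle$ when $h\ge1$ and coordinate $h$ of $u_j(b)$ is 0.
- If $(j,\mu)=(1,1)$, it contains only $\langle b,1,h,1\rangle$.

In particular $0\in S_j$. The targets form $G$ consecutive groups. For $0\le g<G$ and $0\le h\le D$, let

$$\tau_{g,h}=(2kN+kg)Q^4+Q^3+khQ^2+kh^2Q+\min\{h,1\}.$$

These are less than $M$ and increase lexicographically with $(g,h)$.

*Suppose no tuple is orthogonal.* Assume that a chain meets every target of some group $g$ exactly. Write $\langle b_j,\mu_j,h_j,y_j\rangle$ for its choices at $\tau_{g,h}$, and compare digits.

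As $h$ increases, each $b_j$ is nondecreasing while $\sum_jb_j$ is constant. So each $b_j$ is constant in the group. The same argument then applies to the $\mu_j$.

Next, $\sum_jh_j=kh$ and $\sum_jh_j^2=kh^2$ give $\sum_j(h_j-h)^2=0$. So every $h_j$ equals $h$.

At $h=0$ all the $y_j$ vanish, which forces $\mu_1=0$. At each $h\ge1$ some $y_j$ equals 1, and since $\mu_1=0$, coordinate $h$ of that $u_j(b_j)$ is 0. Thus $(u_1(b_1),\dots,u_k(b_k))$ is orthogonal, a contradiction.

So every chain fails to meet some target in every group, and (5) gives $\Psi\le t-G\kappa$.

*Suppose the vectors numbered $a_1,\dots,a_k$ are orthogonal.* Put

$$\beta_j=N+a_j\quad(j<k),\qquad\beta_k=2kN+kg^*-\sum_{j<k}\beta_j,$$

where $g^*\in\{0,\dots,G-1\}$ is chosen so that $\lfloor\beta_k/k\rfloor\equiv a_k\pmod G$. This is possible because raising $g^*$ by one raises $\lfloor\beta_k/k\rfloor$ by one.

At target $\tau_{g,h}$, use $b_j=\beta_j+g-g^*$ and $h_j=h$. These $b_j$ lie in $[0,3kN)$ and sum to $2kN+kg$. Choose the other digits as follows.

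- In a group $g\ne g^*$, take $\mu_1=y_1=1$, and $\mu_j=y_j=0$ for $j>1$. This exceeds $\tau_{g,0}$ by one and meets the other targets.
- In group $g^*$, take $\mu_2=1$ and the other $\mu_j=0$. At $h=0$ take all $y_j=0$. At each $h\ge1$ take $y_j=1$ for exactly one $j$ whose vector is 0 in coordinate $h$. This meets every target.

The choices from each $S_j$ increase, so they form a chain. Its score is $t-(G-1)\kappa$. □

**Proof of Theorem 14:** Put $k=d-1$. Given lists of vectors, apply Lemma 15 and form $T^\circ$. It has $n=\Theta(k^2ND)$ tests, each of cost at most $k^2$. Let

$$V=k^2-\frac{t-G\kappa}Z,\qquad\Gamma=\frac\kappa Z,\qquad\varepsilon_0=\frac1{150k^2tM^2}.$$

Then $V\le k^2$. Since $Z\le et$, (5) gives $\Gamma\ge1/(15tM^2)$, and so $\varepsilon_0k^2\le\Gamma/10$.

By Theorem 13, $\mathrm{OPT}(T^\circ)\le V-\Gamma$ if there is an orthogonal tuple (the *yes* case). Otherwise $\mathrm{OPT}(T^\circ)\ge V$ (the *no* case).

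*Rounding.* We may assume that strategies repeat no test. Changing every probability by at most $\zeta$ moves the distribution of assignments by at most $n\zeta$ in total variation. If every cost also changes by at most $\zeta$, the expected cost of any strategy changes by at most $n^2k^2\zeta+n\zeta$.

Choose a power of two $\zeta=n^{-O(1)}$ that makes this at most $\Gamma/10$. Round all costs and probabilities, with error at most $\zeta$, to positive multiples of $\zeta$, keeping the probabilities below 1. The result is a legal tree $T$ whose numbers have $O(\log n)$ bits. It can be built in time $n\log^{O(1)}n$.

*Deciding from an estimate.* An estimate for $T$ within $1+\varepsilon_0$ is at most $V-0.8\Gamma$ in the yes case, and at least $V-0.1\Gamma$ in the no case.

*Deciding from an execution.* Suppose an algorithm executes a strategy $\xi$ for $T$ within $1+\varepsilon_0$. In this step we measure costs in $T^\circ$. In the yes case, $C[\xi]\le V-0.7\Gamma$.

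Answer "false" to each request until the algorithm first requests a test that is sure in $T^\circ$. This must happen, as the value is undetermined until then. Let $y_1,\dots,y_m$ be the requests. Let $\hat\xi$ perform these tests until one fires. If that test belongs to some $A_j$, then $\hat\xi$ finishes the other $A_j$, taking their remaining tests in price order.

We claim that this continuation is optimal. Each unfinished $A_j$ still has its sure test. So at any stage, the expected cost of finishing it is a weighted average of prices, and is at most $k+1$. Use the sum of these expected costs as the potential in the argument for (4). It never exceeds $k^2-1$, so root tests cannot lower the expected cost. This proves the claim, and hence

$$\mathrm{OPT}(T^\circ)\le C[\hat\xi]\le C[\xi].$$

Thus $C[\hat\xi]$ separates the two cases. It is given by

$$C[\hat\xi]=\sum_{i\le m}\big(c(y_i)+p(y_i)R_i\big)\prod_{h<i}(1-p(y_h)),$$

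where $R_i$ is the expected cost of the continuation after $y_i$ fires, and $R_i=0$ for a root test.

To compute the $R_i$, keep each $A_j$ in a balanced binary tree in price order. Each node stores the expected cost $c$ and miss probability $q$ of its segment. Adjacent segments $(c,q)$ and $(c',q')$ combine to $(c+qc',qq')$, so deleting a test takes $O(\log n)$ operations. Precision of $O(\log n)$ bits suffices to find $C[\hat\xi]$ within $\Gamma/10$. The extra time is $kn\log^{O(1)}n$.

So either kind of algorithm, run with accuracy $\varepsilon_0$, decides whether there is an orthogonal tuple.

*Part 1.* We use the reduction of [Wil05]. Take a CNF formula of fixed width with $\nu$ variables and $D=\nu^{O(1)}$ clauses. Split the variables into $k$ equal groups, padding if necessary. For each assignment to a group, form the vector that is 0 exactly at the clauses it satisfies. The formula is satisfiable if and only if some tuple is orthogonal.

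Here $G=N=2^{\lceil\nu/k\rceil}$. For fixed $k$ we have $N\le n\le N\nu^{O(1)}$ and $1/\varepsilon_0\le N^3\nu^{O(1)}$. So $n^{-4}\le\varepsilon_0$ for large $\nu$.

We may assume $\eta\le1$. Since $r\le n$, an algorithm with time $O(r^{k-\eta})$ would decide satisfiability in time $2^{(1-\eta/k)\nu}\nu^{O(1)}$, for every fixed width. This contradicts SETH.

*Part 2.* Split the variables into only $k-1=d-2$ groups, and let the last list consist of the all-ones vector. Now $G=1$ and $N=2^{\lceil\nu/(d-2)\rceil}$. Also $n\le N\nu^{O(1)}$ and $1/\varepsilon_0\le N^2\nu^{O(1)}$.

An algorithm with time $O(n^a\varepsilon^{-b})$ would decide satisfiability in time $N^{\max\{1,\,a+2b\}}\nu^{O(1)}$. The exponent of $N$ is less than $d-2$, which contradicts SETH.

*Part 3.* Put $\Lambda=2/\zeta^2$. Every price $\rho$ in $T$ lies in $[\zeta,(k^2+1)/\zeta]$. Replace each test, of probability $p$ and price $\rho$, by $s$ siblings of cost $1/\Lambda$ and firing probability $1/(\Lambda\rho)$. Choose $s$ least such that their batch fires with probability at least $p$. Then $s\le1+\Lambda\rho\ln(1/\zeta)=n^{O(1)}$.

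The meta-test of this batch has price $\rho$. Its probability and cost exceed the old ones by at most $1/(\Lambda\rho)\le\zeta$ and $1/\Lambda\le\zeta$, respectively. By Theorem 3(2) and the rounding bound, the new optimum is within $\Gamma/5$ of $\mathrm{OPT}(T^\circ)$. An estimate within $1+\varepsilon_0$ therefore still separates the two cases.

Multiplying all costs by $\Lambda$ gives a unit-cost tree with the same internal nodes. Its size, its construction time and $1/\varepsilon_0$ are all at most $(kND)^{O(1)}$, with an absolute exponent.

Given a graph on $N$ vertices, let each of the $k$ lists contain one vector per vertex, equal to 0 exactly on that vertex's closed neighborhood. An orthogonal tuple exists exactly when the graph has a dominating set of size at most $k$. That problem is W[2]-hard [DF99], which proves the first claim.

Finally, apply the unit-cost construction to the lists of Part 1 for a 3-CNF formula. Suppose an estimate could be found in time $f(d)(n/\varepsilon)^{o(d)}$. Then for every $\eta>0$, a sufficiently large constant $k$ would give an algorithm for 3-SAT with time $O(2^{\eta\nu})$. This contradicts ETH. □
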